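# A Chebyshev-Accelerated Primal-Dual Scheme for the L²-TV Regularized Model of Linear Inverse Problems, with Oracle Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The finite element saddle-point form of the L²-TV regularized model for $Au=g$ is studied. Tian and Yuan proved an $O(1/N^2)$ rate for an accelerated primal-dual scheme applied to it. We give an explicit scheme, with the same operator products per iteration, that guarantees a reduction factor $t$ in their error estimate within $N_A+N_K+2$ iterations. Here $N_A$ is logarithmic in $t$ and is the count of Chebyshev's method for the problem without TV, while $N_K$ is at most half of their count. For fixed $\|A\|^2/\beta$, with $\beta$ the L² regularization parameter, this sum is necessary up to an additive logarithmic term. That lower bound holds for deterministic methods that treat $A$ and the discrete gradient as black boxes, in dimension at least $3N+3$. When the proximal map of the regularizer is evaluated exactly, the scheme attains the Chebyshev error bound for every $N$ and every convex regularizer. In the same dimensions, no deterministic method with $N$ products with each of $A$ and $A^*$ has a smaller bound. A total error estimate is derived under a source condition and an approximation property.

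**Keywords:** Linear inverse problem, Total variation, Primal-dual method, Chebyshev acceleration, Oracle complexity, Error estimate.

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d=1,2$, be a bounded interval or polygon, and let $A$ be a bounded linear operator on $L^2(\Omega)$. To recover a discontinuous solution of the possibly ill-posed equation $Au=g$, Chavent and Kunisch [7] minimize

$$E(u):=\frac12\|Au-g\|^2+\frac\beta2\|u\|^2+\alpha\|Du\|,\qquad \alpha,\beta>0. \tag{1.1}$$

Here $\|Du\|$ is the total variation, and all other unmarked norms of functions are $L^2$ norms.

We discretize as in [1, 21]. On a triangulation of mesh size $h$, let $U_h$ be the continuous piecewise affine functions and $P_h$ the piecewise constant vector fields. Put $B=\{p\in P_h:\|p\|_\infty\le1\}$ and $K=\alpha\nabla:U_h\to P_h$. Minimizing $E$ over $U_h$ is the saddle-point problem

$$\min_{u\in U_h}\max_{p\in B}\Big\{\frac12\|Au-g\|^2+\frac\beta2\|u\|^2+(Ku,p)\Big\}. \tag{1.2}$$

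Let $(u_h^*;p_h^*)$ be a saddle point. Fix positive bounds $L\ge\|A\|^2$ and $\kappa\ge\|K\|$; on quasi-uniform meshes one can take $\kappa=O(\alpha/h)$. For a weight $\sigma>0$, define $\vartheta$ and $b$ by

$$\sinh\vartheta=\sqrt{\beta/L},\qquad b=\beta\sqrt\sigma/\kappa. \tag{1.3}$$

Tian and Yuan [21] applied the acceleration of Chambolle and Pock [4, 5] to (1.2). With $L=\|A\|^2$ and $\kappa=\|K\|$, their estimate after $N$ iterations has the form

$$t^2\|u^N-u_h^*\|^2\le\|u^0-u_h^*\|^2+\sigma\|p^0-p_h^*\|^2, \tag{1.4}$$

with $t\le1+N\min\{\beta/(3L),b\}$; see Remark 4.1. The same factor governs their ergodic rate and the iteration term of their total error estimate. To guarantee a given $t>1$, their estimate therefore needs at least $(t-1)\max\{3L/\beta,1/b\}$ iterations.

Several later results bear on this count. Momentum on the smooth term reduces the dependence on $L/\beta$ to its square root [9]; see also [8] for strongly convex dual problems. Gradient sliding separates the number of products with $A$ from the number of products with $K$ [12]. Lower bounds of order $1/N^2$ for black-box bilinear coupling are given in [18].

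Sharp constants are known in related settings.

- Without the TV term, Chebyshev's method [11] has the error factor $1/\cosh(2N\vartheta)$, and its optimality is classical; see Nemirovsky [16].
- With a nonsmooth term whose proximal map is available, Prox-ITEM [22] has the asymptotic factor $1-\tanh\vartheta$ per iteration. This is optimal for general smooth terms [10]. It exceeds the Chebyshev ratio $e^{-2\vartheta}=(1-\tanh\vartheta)/(1+\tanh\vartheta)$, and costs about twice as many iterations when $\beta\ll L$.
- With proximal maps of both terms, the Peaceman–Rachford method of Briceño-Arias and Roldán [2] reaches the ratio $e^{-2\vartheta}$, and the fast Douglas–Rachford method [6] has the optimal leading constant in the $1/N^2$ rate. For (1.2), these maps require a linear solve with $A^*A$ and an exact TV denoising.

In this paper we construct a scheme that needs neither of these two solves, and we prove the following results.

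1. Algorithm 1 uses one product with each of $A,A^*,K,K^*$ per iteration. It guarantees (1.4) after $\lceil N_A\rceil+\lceil N_K\rceil$ iterations (Theorem 4.2), where
$$N_A=\frac{\operatorname{arcosh}t}{2\vartheta},\qquad N_K=\frac{t-1}{2b}. \tag{1.5}$$

2. Consider deterministic methods that make these four products per iteration and otherwise know only norm bounds for $A$ and $K$. If $U_h$ and $P_h$ have dimension at least $3N+3$, guaranteeing (1.4) in $N$ iterations requires
$$N\ge N_A+N_K-\vartheta^{-1}\log(1+4N_K)-3$$
(Corollary 6.1). In this class, both constants in (1.5) are sharp and the two costs add.

3. Algorithm 2 uses $N$ products with each of $A,A^*$ and $O(N+M)$ products with $K,K^*$, for prescribed $N$ and $M$. It gives
$$\|u^N-u_h^*\|^2\le\frac{\|u^0-u_h^*\|^2}{\cosh^2(2N\vartheta)}+\frac{\kappa^2\|p^0-p_h^*\|^2}{\beta^2M^2}$$
(Theorem 4.3). With an exact proximal map the second term disappears, for any proper closed convex regularizer (Theorem 4.4). If $\dim U_h\ge3N+3$, no deterministic method improves the first factor, even with unrestricted use of $K=\alpha\nabla$ (Theorem 6.1).

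The orders of magnitude in (1.5) are those suggested by [9, 12, 18]. To our knowledge, the new points are the exact Chebyshev bound in the presence of a nonsmooth term, a single explicit scheme attaining both sharp constants, and the additive lower bound.

The construction combines several known devices: Peaceman–Rachford reflections with a shifted quadratic term [2, 6], the link between such splittings and linearized primal-dual methods [17], and the dual predictor step of Loris and Verhoeven [14]. The inner iteration of Algorithm 2 uses the relative error idea of Solodov and Svaiter [20]. The lower bounds build on Nemirovsky's technique [16].

Section 2 collects known facts and Section 3 states the schemes. Their convergence is analyzed in Section 4 and the total error in Section 5. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Preliminary

We write $A^*$ and $K^*$ for the $L^2$ adjoints of $A|_{U_h}$ and $K$, so both take values in $U_h$. The projection onto $B$ is $\Pi_Bp=p/\max\{1,|p|\}$, and $N_B$ is the normal cone of $B$. For a positive semidefinite operator $H$, put $\|x\|_H^2=(Hx,x)$.

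For $\mu=(u;p)$, let

$$F(\mu)=\big(\beta u+A^*(Au-g)+K^*p;\ -Ku\big).$$

Saddle points $\mu^*=(u_h^*;p_h^*)$ of (1.2) exist, and $u_h^*$ is unique. They are characterized by (see [21, Section 2])

$$(F(\mu^*),\mu-\mu^*)\ge0\qquad\forall\mu\in U_h\times B. \tag{2.1}$$

In particular, the first component of $F(\mu^*)$ vanishes.

The next result, on FISTA followed by FISTA-G, is needed only for Algorithm 2.

**Lemma 2.1** (Lee, Park and Ryu [13]). *There is an absolute constant $C_0$ with the following property. Let $\phi$ be convex on $P_h$ with $\ell$-Lipschitz gradient, and let $p^\sharp$ minimize $\phi$ over $B$. Given $\tilde p\in P_h$ and an integer $m\ge1$, at most $C_0m$ projected gradient steps with momentum produce $p\in B$ and $\zeta\in\nabla\phi(p)+N_B(p)$ such that*

$$\|\zeta\|\le C_0\ell m^{-2}\|\tilde p-p^\sharp\|.$$

The estimate in [13] bounds $\ell\|y-p\|$ for the last step $p=\Pi_B(y-\nabla\phi(y)/\ell)$. One then takes $\zeta=\ell(y-p)+\nabla\phi(p)-\nabla\phi(y)$.

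## 3 A Chebyshev-Accelerated Primal-Dual Scheme

Given a cap $\bar c\in(0,\infty]$, define the parameters by

$$\begin{aligned}
c_{n+1}&=\min\{c_n+2a_n/L,\ \bar c\},&\qquad t_{n+1}&=a_n+\beta c_{n+1},\\
a_{n+1}&=a_n+2\beta c_{n+1},&\qquad\theta_n&=\frac{a_n(c_n+c_{n+1})}{c_{n+1}(a_n+Lc_n)}.
\end{aligned}\tag{3.1}$$

We use two starts, each with its own measure $R$ of the initial error:

- **(P)** $a_0=1$, $c_0=0$, and $R(u)=\|u^0-u\|$;
- **(D)** $a_0=0$, $c_0=1$, and $R(u)=\sqrt L\,\|Au-g\|$. This start requires $\bar c\ge1$.

In both cases $c_n$ is nondecreasing, and $a_n,c_n,t_n>0$ for $n\ge1$.

**Algorithm 1: The explicit scheme for (1.2).**

**Input:** $u^0\in U_h$, $p^0\in P_h$ and $\sigma>0$. Set $\bar c=\sqrt\sigma/\kappa$, $z^0=u^0$, $\tilde p^0=p^0$ and $q^0=0$.

**For** $n=0,1,2,\dots$, compute

$$q^{n+1}=(1-\theta_n)q^n+\theta_n(Az^n-g), \tag{3.2a}$$

$$x^n=a_nz^n-c_{n+1}A^*q^{n+1}, \tag{3.2b}$$

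$$p^{n+1}=\Pi_B\Big(\tilde p^n+\frac{c_{n+1}}\sigma K(x^n-c_{n+1}K^*\tilde p^n)\Big),\qquad\tilde p^{n+1}=2p^{n+1}-\tilde p^n, \tag{3.2c}$$

$$u^{n+1}=(x^n-c_{n+1}K^*p^{n+1})/t_{n+1}, \tag{3.2d}$$

$$z^{n+1}=(2t_{n+1}u^{n+1}-a_nz^n)/a_{n+1}. \tag{3.2e}$$

**Remark 3.1.** Once $K^*p^0$ is known, $K^*\tilde p^n$ is updated by linearity. An iteration then costs one product with each of $A,A^*,K,K^*$ and one elementwise projection. In a nodal basis it involves two mass matrix solves, against one in [21]. With start (D) we have $\theta_0=0$ and $q^1=0$, so the first iteration uses neither $A$ nor $A^*$.

The cap can be removed by spending several dual steps per iteration.

**Algorithm 2: The scheme with inner iterations.**

Run Algorithm 1 with $\bar c=\infty$, replacing (3.2c) as follows. Apply Lemma 2.1, starting from $\tilde p^n$, to

$$\phi_n(p)=\frac12\|x^n-c_{n+1}K^*p\|^2+\frac\sigma4\|p-\tilde p^n\|^2,$$

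with $\ell_n=c_{n+1}^2\kappa^2+\sigma/2$ and $m_n=\lceil(4C_0\ell_n/\sigma)^{1/2}\rceil$. Call the output $(p^{n+1},\zeta^n)$, and set

$$\tilde p^{n+1}=p^{n+1}-2\zeta^n/\sigma.$$

## 4 Convergence Analysis

In this section the only property of the linear operator $K$ that is used is $\|K\|\le\kappa$.

### 4.1 Convergence

Put $H_n=\sigma I-c_n^2KK^*$ for Algorithm 1 and $H_n=\sigma I$ for Algorithm 2. In both cases $0\preceq H_{n+1}\preceq H_n\preceq\sigma I$.

**Lemma 4.1.** *Both algorithms satisfy, for every $p\in B$,*

$$4t_{n+1}c_{n+1}(Ku^{n+1},p^{n+1}-p)\ge\|\tilde p^{n+1}-p\|_{H_{n+1}}^2-\|\tilde p^n-p\|_{H_{n+1}}^2. \tag{4.1}$$

*Proof.* Write $t=t_{n+1}$ and $c=c_{n+1}$, so that $x^n=tu^{n+1}+cK^*p^{n+1}$. For Algorithm 1, the variational inequality of the projection in (3.2c) becomes

$$\big(tcKu^{n+1}-H_{n+1}(p^{n+1}-\tilde p^n),\ p^{n+1}-p\big)\ge0.$$

Since $p^{n+1}$ is the midpoint of $\tilde p^n$ and $\tilde p^{n+1}$, this is (4.1).

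For Algorithm 2, let $p^\sharp$ minimize $\phi_n$ over $B$. The $\sigma/2$-strong convexity of $\phi_n$ and the choice of $m_n$ give

$$\|p^{n+1}-p^\sharp\|\le\frac2\sigma\|\zeta^n\|\le\frac12\|\tilde p^n-p^\sharp\|.$$

Hence

$$\|\tilde p^n-p^{n+1}\|\ge\frac12\|\tilde p^n-p^\sharp\|\ge\|\tilde p^{n+1}-p^{n+1}\|.$$

The vector $\zeta^n-\nabla\phi_n(p^{n+1})=tcKu^{n+1}-\frac\sigma2(\tilde p^{n+1}-\tilde p^n)$ lies in $N_B(p^{n+1})$. So the left side of (4.1) is at least

$$\begin{aligned}2\sigma(\tilde p^{n+1}-\tilde p^n,p^{n+1}-p)={}&\sigma\big(\|\tilde p^{n+1}-p\|^2-\|\tilde p^n-p\|^2\big)\\&+\sigma\big(\|\tilde p^n-p^{n+1}\|^2-\|\tilde p^{n+1}-p^{n+1}\|^2\big).\end{aligned}$$

The last bracket is nonnegative. □

Fix $\mu=(u;p)\in U_h\times B$. Put $\mu^n=(u^n;p^n)$ and

$$e^n=z^n-u,\qquad f^n=q^n-(Au-g),\qquad d^n=\tilde p^n-p,\qquad G=LI-AA^*\succeq0.$$

We use the nonnegative energies

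$$\begin{aligned}
S_n&=\|a_ne^n+c_nA^*f^n\|^2+c_n^2\|f^n\|_G^2+\|d^n\|_{H_n}^2,\\
S_{n+1/2}&=\|a_ne^n-c_{n+1}A^*f^{n+1}\|^2+c_{n+1}^2\|f^{n+1}\|_G^2+\|d^n\|_{H_{n+1}}^2.
\end{aligned}$$

For either start,

$$S_0\le R(u)^2+\sigma\|p^0-p\|^2. \tag{4.2}$$

**Lemma 4.2.** *For both algorithms and every $n\ge0$,*

$$S_{n+1}+4t_{n+1}c_{n+1}\big(F(\mu),\mu^{n+1}-\mu\big)\le S_{n+1/2}\le S_n. \tag{4.3}$$

*Proof.* Abbreviate $a=a_n$, $c=c_n$, $c'=c_{n+1}$, $t=t_{n+1}$, $f=f^n$ and $f'=f^{n+1}$.

*The second inequality.* Put

$$\nu=\frac{2a-L(c'-c)}{c+c'},$$

which is nonnegative by (3.1). Then

$$L+\nu=\frac{2(a+Lc)}{c+c'},\qquad L-\nu=\frac{2(Lc'-a)}{c+c'}.$$

It follows that $(L+\nu)c'\theta_n=2a$ and $(L+\nu)c'(1-\theta_n)=(L-\nu)c$. Step (3.2a) reads $f'=(1-\theta_n)f+\theta_nAe^n$, and so

$$L(c'f'-cf)-2aAe^n=-\nu(c'f'+cf).$$

When the squares are expanded, the terms $\|A^*f\|^2$ and $\|A^*f'\|^2$ cancel against those in the $G$-norms. Using $H_{n+1}\preceq H_n$, we obtain

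$$\begin{aligned}
S_{n+1/2}-S_n&\le L\|c'f'\|^2-L\|cf\|^2-2a(Ae^n,c'f'+cf)\\
&=-\nu\|c'f'+cf\|^2\le0.
\end{aligned}$$

*The first inequality.* Put

$$X=ae^n-c'A^*f',\qquad X'=a_{n+1}e^{n+1}+c'A^*f',$$

$$\xi=\beta u+A^*(Au-g)+K^*p^{n+1}.$$

Steps (3.2b) and (3.2d), with $a=t-\beta c'$, give $X=t(u^{n+1}-u)+c'\xi$. Step (3.2e), with $a+a_{n+1}=2t$, gives $X+X'=2t(u^{n+1}-u)$. Thus

$$X=t(u^{n+1}-u)+c'\xi,\qquad X'=t(u^{n+1}-u)-c'\xi. \tag{4.4}$$

Therefore

$$\begin{aligned}\|X\|^2-\|X'\|^2&=4tc'(\xi,u^{n+1}-u)\\&=4tc'\big(F(\mu),\mu^{n+1}-\mu\big)+4tc'(Ku^{n+1},p^{n+1}-p).\end{aligned}$$

By Lemma 4.1, the last term is at least $\|d^{n+1}\|_{H_{n+1}}^2-\|d^n\|_{H_{n+1}}^2$. Rearranging proves the claim. □

**Theorem 4.1** (Convergence). *Let $N\ge1$. For both algorithms, either start and every saddle point,*

$$t_N^2\|u^N-u_h^*\|^2\le R(u_h^*)^2+\sigma\|p^0-p_h^*\|^2. \tag{4.5}$$

*The average $\bar\mu_N=\sum_{n=1}^Nt_nc_n\mu^n\big/\sum_{n=1}^Nt_nc_n$ satisfies*

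$$\big(F(\mu),\bar\mu_N-\mu\big)\le\frac{\beta\,\big(R(u)^2+\sigma\|p^0-p\|^2\big)}{t_N^2-a_0^2}\qquad\forall\mu\in U_h\times B. \tag{4.6}$$

*Proof.* For $\mu=\mu^*$, (2.1) and (4.3) give $S_N\le S_{N-1/2}\le S_0$. By (4.4) with $n=N-1$,

$$t_N^2\|u^N-u_h^*\|^2\le\tfrac12\big(\|X\|^2+\|X'\|^2\big)\le\tfrac12(S_{N-1/2}+S_N)\le S_0.$$

With (4.2), this is (4.5).

For general $\mu$, sum (4.3) over $0\le n<N$ and drop $S_N\ge0$. Since $4\beta t_nc_n=a_n^2-a_{n-1}^2$, the weights add up to $(a_N^2-a_0^2)/\beta\ge(t_N^2-a_0^2)/\beta$. This gives (4.6). □

### 4.2 Convergence Rate

It remains to compute $t_N$. With $t_0:=a_0-\beta c_0$, (3.1) implies

$$t_{n+1}-t_n=\beta(c_n+c_{n+1}). \tag{4.7}$$

**Lemma 4.3.** *Suppose $c_n=c_{n-1}+2a_{n-1}/L$ for $1\le n\le m$. Then, for $0\le n\le m$,*

$$t_n=\cosh(2n\vartheta)\ \text{ for (P)},\qquad t_n=\sqrt{\beta L}\,\sinh((2n-1)\vartheta)\ \text{ for (D)}. \tag{4.8}$$

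*Proof.* Put $a_{-1}=a_0-2\beta c_0$. For $0\le n<m$,

$$a_{n+1}-2a_n+a_{n-1}=2\beta(c_{n+1}-c_n)=4a_n\sinh^2\vartheta.$$

That is, $a_{n+1}+a_{n-1}=2a_n\cosh2\vartheta$. For (P) we have $a_{-1}=a_0=1$, so $a_n=\cosh((2n+1)\vartheta)/\cosh\vartheta$. For (D) we have $a_{-1}=-2\beta$ and $a_0=0$, so $a_n=2\beta\sinh(2n\vartheta)/\sinh2\vartheta$. Now use $t_n=(a_{n-1}+a_n)/2$. □

**Theorem 4.2** (Rate of the explicit scheme). *For Algorithm 1 with start (P) and all integers $j,k\ge0$,*

$$t_{j+k}\ge\min\{\cosh(2j\vartheta),\ 1+(2k+1)b\}. \tag{4.9}$$

*Hence (1.4) holds with a given $t>1$ whenever $N\ge\lceil N_A\rceil+\lceil N_K\rceil$. Moreover, for every $N\ge1$,*

$$t_N\ge1+(2N-1)\min\{2\beta/L,\ b\}, \tag{4.10}$$

*with equality if $b\le2\beta/L$.*

*Proof.* Let $m\ge0$ be the largest index for which the hypothesis of Lemma 4.3 holds. Then $\beta c_n=\beta\bar c=b$ for all $n>m$. If $j\le m$, then $t_{j+k}\ge t_j=\cosh(2j\vartheta)$. If $j>m$, then (4.7) gives

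$$t_{j+k}\ge t_{m+1+k}\ge1+(2k+1)b.$$

This proves (4.9). Taking $j=\lceil N_A\rceil$ and $k=\lceil N_K\rceil$, we obtain (1.4) from (4.5).

Finally, $\beta c_n\ge\beta c_1=\min\{2\beta/L,b\}$ for $n\ge1$, with equality if $b\le2\beta/L$. So (4.10) follows from (4.7). □

**Remark 4.1.** Let $\tau_n$ be the step sizes of [21], let $\sigma=\sigma_0$, and put $s_n=\tau_0/\tau_n$. Their rule is $s_{n+1}^2=s_n^2+2\beta\tau_0s_n$, so $s_N\le1+\beta\tau_0N$. Their condition on $\tau_0$ implies $\beta\tau_0<\min\{\beta/(3L),b\}$ when $L=\|A\|^2$ and $\kappa=\|K\|$. After $N$ iterations, their Theorems 5.3 and 4.4 give the bounds (4.5) and (4.6) for start (P), with $s_N$ in place of $t_N$. By (4.10), $t_N>s_N$ for every $N\ge1$ and every admissible $\tau_0$.

**Remark 4.2.** We do not claim that the unaveraged dual iterates converge. The averages $\bar\mu_N$ are bounded, and by (4.6) and Minty's lemma all their cluster points are saddle points.

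**Theorem 4.3** (Rate with inner iterations). *Fix $N,M\ge1$ and let $t_N$ be given by (4.8). Run $N$ iterations of Algorithm 2 with $\sigma=(\kappa t_N/(\beta M))^2$. They use at most $C(N+M)$ inner steps in total, with $C$ an absolute constant, and*

$$\|u^N-u_h^*\|^2\le\frac{R(u_h^*)^2}{t_N^2}+\frac{\kappa^2\|p^0-p_h^*\|^2}{\beta^2M^2}. \tag{4.11}$$

*Proof.* The estimate is (4.5). By (3.1), $\beta\sum_{n=1}^Nc_n\le t_N$. The number of inner steps is therefore at most

$$C\sum_{n=1}^N\Big(1+\frac{\kappa c_n}{\sqrt\sigma}\Big)\le C\Big(N+\frac{\kappa t_N}{\beta\sqrt\sigma}\Big)=C(N+M).\qquad\square$$

**Theorem 4.4** (Exact proximal steps). *Let $A$ be a bounded operator between real Hilbert spaces with $\|A\|^2\le L$, and let $J$ be proper, convex and lower semicontinuous. Let $u^*$ minimize $\frac12\|Au-g\|^2+\frac\beta2\|u\|^2+J(u)$. Take $\bar c=\infty$ and replace (3.2c)–(3.2d) by*

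$$u^{n+1}=\arg\min_u\Big\{c_{n+1}J(u)+\frac{t_{n+1}}2\|u\|^2-(x^n,u)\Big\}.$$

*Then, for starts (P) and (D) respectively,*

$$\|u^N-u^*\|\le\frac{\|u^0-u^*\|}{\cosh(2N\vartheta)},\qquad\|u^{N+1}-u^*\|\le\frac{\|Au^*-g\|}{\sqrt\beta\,\sinh((2N+1)\vartheta)}. \tag{4.12}$$

*In each case the iterate requires at most $N$ products with each of $A$ and $A^*$.*

*Proof.* Now $x^n=t_{n+1}u^{n+1}+c_{n+1}\xi^{n+1}$ with $\xi^{n+1}\in\partial J(u^{n+1})$. Also $\xi^*:=-\beta u^*-A^*(Au^*-g)$ belongs to $\partial J(u^*)$.

Take $u=u^*$ and delete the terms in $d^n$ from the energies. The proof of $S_{n+1/2}\le S_n$ is unchanged. Identity (4.4) holds with $\xi=\xi^{n+1}-\xi^*$, so the monotonicity of $\partial J$ gives $S_{n+1}\le S_{n+1/2}$. As in Theorem 4.1, $t_n\|u^n-u^*\|\le R(u^*)$. Lemma 4.3 finishes the proof. □

## 5 Error Analysis

We now estimate the distance to a solution $u^\dagger\in L^2(\Omega)\cap BV(\Omega)$ of the unperturbed problem. A component of $g$ orthogonal to the range of $A$ affects neither the minimizers nor the iterates $u^n$. After removing any such component, we assume $\|Au^\dagger-g\|\le\delta$.

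### 5.1 Regularization, Perturbation and Discretization Errors

We make two assumptions.

**(S)** There is $w\in L^2(\Omega)$ such that, for all $u\in L^2(\Omega)\cap BV(\Omega)$,

$$\beta(u^\dagger,u-u^\dagger)+\alpha\big(\|Du\|-\|Du^\dagger\|\big)\ge\beta\big(w,A(u-u^\dagger)\big).$$

**(H)** For $v=u^\dagger$, or for $v$ the minimizer of (1.1), there is $v_h\in U_h$ with

$$\|v_h-v\|\le\varepsilon_h,\qquad\|Dv_h\|\le\|Dv\|+\varepsilon_h.$$

Assumption (S) is the source condition of [21, Theorem 5.1], in the form used in its proof. For $v\in\mathrm{Lip}(\gamma,L^2(\Omega))$, the interpolation estimates [21, (5.10)–(5.11)] amount to (H) with $\varepsilon_h=O(h^{\gamma/(\gamma+1)})$.

Put $\Gamma=\delta+\beta+\varepsilon_h$. In this section $C$ depends only on $L$, $\|w\|$, $\|u^\dagger\|$ and $\alpha/\beta$. The next lemma follows the standard argument for variational regularization; compare [3, 7, 19].

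**Lemma 5.1.** *If (S) and (H) hold and $\beta\le1$, then*

$$\|Au_h^*-g\|^2+\beta\|u_h^*-u^\dagger\|^2\le C\Gamma^2.$$

*Proof.* By (S),

$$E(u)-E(u^\dagger)\ge\frac12\|Au-g\|^2-\frac{\delta^2}2+\frac\beta2\|u-u^\dagger\|^2-\beta\|w\|\big(\|Au-g\|+\delta\big).$$

Young's inequality gives

$$\frac14\|Au-g\|^2+\frac\beta2\|u-u^\dagger\|^2\le E(u)-E(u^\dagger)+(\delta+\beta\|w\|)^2. \tag{5.1}$$

Since $E(v)\le E(u^\dagger)$, taking $u=v$ shows that $\|Av-g\|+\beta\|v\|\le C\Gamma$. By (H),

$$E(v_h)-E(v)\le\big(\sqrt L\|Av-g\|+\beta\|v\|+\alpha\big)\varepsilon_h+\frac{L+\beta}2\varepsilon_h^2\le C\Gamma^2.$$

Hence $E(u_h^*)\le E(v_h)\le E(u^\dagger)+C\Gamma^2$. Apply (5.1) with $u=u_h^*$. □

### 5.2 Total Error

Start (D) measures the initial error by the residual of $u_h^*$, which is small by Lemma 5.1.

**Theorem 5.1.** *Assume (S), (H) and $\beta\le1$. Use start (D) with $p^0=0$, and let $N,M\ge1$. Algorithm 1 with $\sigma=\kappa^2$ satisfies*

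$$\|u^{N+1}-u^\dagger\|^2\le\frac{2\kappa^2|\Omega|}{\beta^2(2N+1)^2}+C\Big(1+\frac1{\beta N^2}\Big)\frac{\Gamma^2}\beta. \tag{5.2}$$

*Algorithm 2 with $\sigma=(\kappa t_{N+1}/(\beta M))^2$ satisfies*

$$\|u^{N+1}-u^\dagger\|^2\le\frac{2\kappa^2|\Omega|}{\beta^2M^2}+C\coth^2((2N+1)\vartheta)\,\frac{\Gamma^2}\beta. \tag{5.3}$$

*Proof.* In the first case $c_n\equiv1$ and $t_{N+1}=\beta(2N+1)$. In the second, $t_{N+1}$ is given by (4.8). Insert $\|p_h^*\|^2\le|\Omega|$ and $R(u_h^*)^2\le C\Gamma^2$ into (4.5). Then use Lemma 5.1 in

$$\|u^{N+1}-u^\dagger\|^2\le2\|u^{N+1}-u_h^*\|^2+2\|u_h^*-u^\dagger\|^2.\qquad\square$$

**Remark 5.1.** Compared with [21, Theorem 5.6], (5.2) replaces $1/(\beta^2N^2)$ by $\Gamma^2/(\beta^2N^2)$, and $\varepsilon_h/\beta$ by $\varepsilon_h^2/\beta$.

Take $\alpha=\beta=\delta$ on quasi-uniform meshes, and ask for a squared error $O(\delta)$. The earlier estimate requires $\varepsilon_h=O(\delta^2)$ and on the order of $\delta^{-3/2}+h^{-1}\delta^{-1/2}$ products with $A$. By (5.3), it suffices to have $\varepsilon_h=O(\delta)$, with $O(\delta^{-1/2})$ products with $A$ and $O(h^{-1}\delta^{-1/2})$ inner steps. The order $\delta^{-1/2}$ is known for accelerated methods with exact proximal maps [15].

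## 6 Lower Bounds

All methods in this section are deterministic, and we assume

$$\dim U_h\ge3N+3,\qquad\dim P_h\ge3N+3. \tag{6.1}$$

A method knows the spaces, the set $B$, the parameters, $g$ and $u^0$. It learns about an unknown operator only through products with that operator and its adjoint, and it returns some $\hat u\in U_h$.

### 6.1 Construction of Hard Instances

A *path* consists of numbers $\gamma_1,\dots,\gamma_m$ and orthonormal vectors $e_0,\dots,e_m$ in the external orthogonal sum $U_h\oplus L^2(\Omega)\oplus P_h$. Each vector lies in one summand, and exactly one of any two consecutive vectors lies in $U_h$.

Write $\{e_{i-1},e_i\}=\{v,y\}$ with $v\in U_h$. The $i$-th link contributes the term $\gamma_i(\cdot,v)y$ to $A$ if $y\in L^2(\Omega)$, and to $K$ if $y\in P_h$. Its *type* is the operator among $A,A^*,K,K^*$ that maps the summand of $e_{i-1}$ to that of $e_i$.

The following is a form of the resisting oracle argument of [16].

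**Lemma 6.1.** *Fix the input of a method, the vector $e_0$, and the numbers and types of the links. Suppose the path ends in $U_h$ and has at most $N+2$ vectors in each summand. Suppose the method makes at most $N$ products of each type, and that the sequence of link types never occurs as a subsequence of its products. Then $e_1,\dots,e_m$ can be chosen so that $(\hat u,e_m)=0$.*

*The same holds if one of $A,K$ is a fixed operator, used freely, and the path defines the other.*

*Proof.* We choose the vectors while the method runs. Each new vector is taken orthogonal to the earlier ones and to all arguments of products requested so far with an unknown operator.

Suppose $e_0,\dots,e_i$ have been chosen and a product with argument $x$ is requested. All later vectors will be orthogonal to $x$. Hence links beyond $i+1$ contribute nothing to the answer. Link $i+1$ contributes $\gamma_{i+1}(x,e_i)e_{i+1}$ if the product has its type, and nothing otherwise. In the first case we choose $e_{i+1}$ now. In both cases the answer is determined and is consistent with all later choices.

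By hypothesis, $e_m$ has not been chosen when the method stops. Choose the remaining vectors orthogonal to $\hat u$ as well. Each choice is subject to at most $(N+1)+2N+1$ linear conditions, so it is possible by (6.1). □

**Lemma 6.2.** *Let $\lambda_*<\lambda_0<\dots<\lambda_j$ and $\omega_i>0$. Suppose a polynomial $Q^*$ of degree at most $j$ satisfies $\omega_iQ^*(\lambda_i)=(-1)^i$. Then there are $m_i>0$ with $\sum_im_i=Q^*(\lambda_*)$ such that every polynomial $Q$ of degree at most $j$ satisfies*

$$\sum_im_i\omega_i^2Q(\lambda_i)^2\ge Q(\lambda_*)^2/Q^*(\lambda_*).$$

*Proof.* Lagrange interpolation gives $Q(\lambda_*)=\sum_i l_iQ(\lambda_i)$, where $(-1)^il_i>0$. Put $m_i=|l_i|/\omega_i$. Taking $Q=Q^*$ gives the identity, and the Cauchy–Schwarz inequality gives the estimate. □

We also use a standard fact about orthogonal polynomials. A probability measure with finitely many atoms in $[0,\Lambda]$ is the spectral measure, at the first coordinate vector, of an irreducible symmetric tridiagonal matrix whose eigenvalues are these atoms. That matrix equals $ZZ^T$ with $Z$ lower bidiagonal and $\|Z\|^2\le\Lambda$. If $0$ is an atom, the last column of $Z$ vanishes and we delete it. All remaining entries on the two diagonals of $Z$ are nonzero.

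**Lemma 6.3.** *Let $j\ge0$ and $T>\cosh(2j\vartheta)$. There are link numbers for a path $y_0,v_0,\dots,y_j,v_j$, with $y_i\in L^2(\Omega)$ and $v_i\in U_h$, such that $\|A\|^2\le L$ and the following holds. For every nonzero multiple $g$ of $y_0$, the vector $u^\circ=(\beta I+A^*A)^{-1}A^*g$ satisfies*

$$0<\|u^\circ\|\le T\,|(u^\circ,v_j)|. \tag{6.2}$$

*Another choice of the numbers, also with $\|A\|^2\le L$, gives instead*

$$0<\|Au^\circ-g\|\le\sqrt\beta\,\sinh((2j+1)\vartheta)\,|(u^\circ,v_j)|. \tag{6.3}$$

*Proof.* By homogeneity it suffices to treat one multiple of $y_0$. Given nodes $0<\lambda_0<\dots<\lambda_j\le L$ and weights $\nu_i>0$, let $A$ have the matrix $Z$ associated with the normalization of $\sum\nu_i\delta_{\lambda_i}$. Take $\|g\|^2=\sum\nu_i$. Then

$$\|u^\circ\|^2=\sum_i\frac{\nu_i\lambda_i}{(\beta+\lambda_i)^2},\qquad\|Au^\circ-g\|^2=\sum_i\frac{\nu_i\beta^2}{(\beta+\lambda_i)^2}.$$

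The span of $v_0,\dots,v_{j-1}$ consists of the vectors $A^*r(AA^*)g$ with $\deg r<j$, and $|(u^\circ,v_j)|$ is the distance from $u^\circ$ to this span. Writing $Q(\lambda)=1-(\beta+\lambda)r(\lambda)$, we get

$$(u^\circ,v_j)^2=\min_{\deg Q\le j,\ Q(-\beta)=1}\ \sum_i\frac{\nu_i\lambda_i}{(\beta+\lambda_i)^2}Q(\lambda_i)^2.$$

We apply Lemma 6.2 with $\lambda_*=-\beta$.

For (6.2), the case $j=0$ is immediate. For $j\ge1$, let $Q^*$ be the Chebyshev polynomial of degree $j$ evaluated at $(L+\eta-2\lambda)/(L-\eta)$, where $0<\eta<L$. Take its extremal points in $[\eta,L]$ as nodes, with $\omega_i=1$ and $\nu_i=m_i(\beta+\lambda_i)^2/\lambda_i$. Then

$$\|u^\circ\|^2=Q^*(-\beta),\qquad(u^\circ,v_j)^2\ge1/Q^*(-\beta).$$

Since $Q^*(-\beta)\to\cosh(2j\vartheta)$ as $\eta\to0$, a small $\eta$ gives (6.2).

For (6.3), define $Q^*(L\sin^2\varphi)=\sin((2j+1)\varphi)/\sin\varphi$. With $\varphi_i=(2i+1)\pi/(4j+2)$, take

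$$\lambda_i=L\sin^2\varphi_i,\qquad\omega_i=\sin\varphi_i,\qquad\nu_i=m_i(\beta+\lambda_i)^2.$$

Then $\|Au^\circ-g\|^2=\beta^2Q^*(-\beta)$ and $(u^\circ,v_j)^2\ge L/Q^*(-\beta)$. Since $Q^*(-\beta)=\sinh((2j+1)\vartheta)/\sinh\vartheta$, (6.3) follows. □

**Lemma 6.4.** *Let $k\ge0$ and $\nu_*>0$, and put $\hat b=\sqrt{1+b^2}$ and $\tau=2kb+\hat b$. There are $s>0$ and link numbers for a path $x_0,r_0,\dots,x_k,r_k,x_{k+1}$, with $x_i\in U_h$ and $r_i\in P_h$, such that $\|K\|\le\kappa$ and the following holds. Let $\bar x$ be the projection of $sx_0$ onto $\ker K$, and let $\bar p$ be the least-norm solution of $K^*\bar p=sx_0-\bar x$. Then*

$$\|sx_0-\bar x\|^2+\sigma\beta^2\|\bar p\|^2=\tau,\qquad(\bar x,x_{k+1})^2\ge\frac1{\tau+1/\nu_*},\qquad s^2\le\nu_*+\frac\tau{\hat b^2}. \tag{6.4}$$

*Proof.* For $\lambda=\kappa^2\sin^2\varphi$ with $0<\varphi\le\pi/2$, put

$$\omega=\frac{\sin\varphi}{\sqrt{b^2+\sin^2\varphi}},\qquad Q^*(\lambda)=b\sin(2k\varphi)\cot\varphi+\hat b\cos(2k\varphi).$$

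Then $Q^*$ is a polynomial of degree at most $k$, and $Q^*(0)=\tau$. Moreover,

$$\omega Q^*(\lambda)=\sin(2k\varphi+\psi),\qquad\psi=\arg(b\cos\varphi+\mathrm i\,\hat b\sin\varphi).$$

The phase $2k\varphi+\psi$ increases from $0$ to $(k+\frac12)\pi$. Hence there are nodes $0<\lambda_0<\dots<\lambda_k\le\kappa^2$ to which Lemma 6.2 applies with $\lambda_*=0$.

Put $\nu_i=m_i\omega_i^2$ and $s^2=\nu_*+\sum\nu_i$. Let $K^*$ have the matrix $Z$ associated with the normalization of $\nu_*\delta_0+\sum\nu_i\delta_{\lambda_i}$. Then

$$\|sx_0-\bar x\|^2=\sum_i\nu_i,\qquad\|\bar p\|^2=\sum_i\nu_i/\lambda_i.$$

The first claim follows from $\omega_i^2(1+\sigma\beta^2/\lambda_i)=1$, and the third from $\omega_i^2\le1/\hat b^2$.

Finally, $\bar x$ lies in the span of $x_0,\dots,x_{k+1}$. The span of $x_0,\dots,x_k$ consists of the vectors $Q(K^*K)sx_0$ with $\deg Q\le k$. Therefore

$$\begin{aligned}(\bar x,x_{k+1})^2&=\min_{\deg Q\le k}\Big\{\nu_*(1-Q(0))^2+\sum_i\nu_iQ(\lambda_i)^2\Big\}\\&\ge\min_{y\in\mathbb R}\Big\{\nu_*(1-y)^2+\frac{y^2}\tau\Big\}=\frac1{\tau+1/\nu_*}.\qquad\square\end{aligned}$$

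### 6.2 Products with the Forward Operator

The first lower bound concerns the L²-TV model itself, for any fixed $\alpha>0$.

**Theorem 6.1.** *Let $K=\alpha\nabla$ and $\dim U_h\ge3N+3$. Consider a deterministic method that uses $K$ freely and makes at most $N$ products with each of $A$ and $A^*$. Suppose that, for some constants $\rho,C\ge0$,*

$$\|\hat u-u_h^*\|\le\rho\|u_h^*\|+C$$

*for all $g$ and all $A$ with $\|A\|^2\le L$. Then $\rho\ge1/\cosh(2N\vartheta)$. If $\|Au_h^*-g\|$ replaces $\|u_h^*\|$ on the right, then*

$$\rho\ge\frac1{\sqrt\beta\,\sinh((2N+1)\vartheta)}.$$

*Proof.* Use the path of Lemma 6.3 with $j=N$. It has $N+1$ links of type $A^*$ and no vectors in $P_h$. For each multiple $g$ of $y_0$, Lemma 6.1 therefore gives $(\hat u,v_N)=0$, and hence $\|\hat u-u^\circ\|\ge|(u^\circ,v_N)|$.

The optimality condition gives $(\beta I+A^*A)(u_h^*-u^\circ)=-K^*p_h^*$. Thus

$$\|u_h^*-u^\circ\|\le\kappa|\Omega|^{1/2}/\beta$$

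for every $g$. By (6.2), the assumed estimate implies $\|u^\circ\|/T\le\rho\|u^\circ\|+C'$, with $C'$ independent of $g$. Let $\|g\|\to\infty$ and then $T\downarrow\cosh(2N\vartheta)$. The second statement follows in the same way from (6.3). □

Thus both factors in (4.12) are exact minimax values for the L²-TV model, and they equal those of the model without TV.

### 6.3 Number of Iterations

Now let $K$ in (1.2) also be unknown, subject to $\|K\|\le\kappa$. A *round* consists of at most one product with each of $A,A^*,K,K^*$, in any order. We say that a method *guarantees the factor $t$* if

$$t^2\|\hat u-u_h^*\|^2\le\|u^0-u_h^*\|^2+\sigma\|p_h^*\|^2$$

for all admissible $A,K$, all $g,u^0$ and all saddle points. With $p^0=0$, Algorithm 1 guarantees $t_N$ in $N$ rounds. The scheme of [21] belongs to the same class.

**Theorem 6.2.** *Assume (6.1). If a deterministic method guarantees the factor $t$ in $N$ rounds, then*

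$$t\le\cosh(2N\vartheta),\qquad t\le2Nb+\sqrt{1+b^2}. \tag{6.5}$$

*Moreover, for all integers $j,k\ge0$ with $j+k=N$,*

$$t\le(2k+2)\big(b+4\cosh(2j\vartheta)\big). \tag{6.6}$$

*Proof.* The first bound follows from Lemma 6.1 and (6.2), with $K=0$, $u^0=0$ and $p_h^*=0$.

For the other two bounds we construct pairs satisfying

$$Ku_h^*=0,\qquad\beta u_h^*+A^*(Au_h^*-g)+K^*p_h^*=0. \tag{6.7}$$

The set $B$ contains a ball around $0$. After $g,u^0,u_h^*,p_h^*$ are multiplied by a small common factor, such a pair is therefore a saddle point. This factor does not depend on the choice of the path vectors and cancels from the guarantee, so we omit it.

*The second bound in (6.5).* Use Lemma 6.4 with $k=N$. For $0<a\le\sqrt L$, take

$$A=aI,\qquad u^0=sx_0,\qquad g=(a+\beta/a)u^0.$$

Then $u_h^*=\bar x$ and $p_h^*=(\beta+a^2)\bar p$ satisfy (6.7). The path has $N+1$ links of type $K$, so we may arrange $(\hat u,x_{N+1})=0$. By (6.4),

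$$t^2\le(\tau+1/\nu_*)(1+a^2/\beta)^2\tau.$$

Letting $a\to0$ and $\nu_*\to\infty$ gives $t\le\tau$.

*The bound (6.6).* Fix $T>\cosh(2j\vartheta)$. Join the path giving (6.2) to the path of Lemma 6.4 with $\nu_*=1/\hat b$, by identifying $x_0=v_j$.

In any occurrence of the link types as a subsequence of the products, the last of the $j+1$ links of type $A^*$ falls in round $j+1$ or later. It is followed by $k+1$ links of type $K$, the last of which falls in round $j+k+1$ or later. Hence Lemma 6.1 applies, and we may arrange $(\hat u,x_{k+1})=0$.

Put

$$\chi=(\bar x,v_j)\in[0,s],\qquad y=\beta(s-\chi)(\beta I+A^*A)^{-1}v_j.$$

Then $\|y\|\le s$ and $0\le(y,v_j)\le s-\chi$. Choose the multiple $g$ of $y_0$ so that

$$(u^\circ,v_j)=\chi+(y,v_j)\in[0,s].$$

This multiple depends only on $s$ and the link numbers, so the input is fixed before the method runs. Take $u^0=0$ and

$$u_h^*=(u^\circ-y-\chi v_j)+\bar x,\qquad p_h^*=\beta\bar p.$$

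The bracket lies in the span of $v_0,\dots,v_{j-1}$, so $Ku_h^*=0$. Also $\bar x-\chi v_j$ lies in the span of $x_1,\dots,x_{k+1}$, so $Au_h^*=A(u^\circ-y)$. Since $K^*p_h^*=\beta(sv_j-\bar x)$, the left side of the second equation in (6.7) equals

$$(\beta I+A^*A)(u^\circ-y)-A^*g+\beta(s-\chi)v_j=0.$$

Thus (6.7) holds.

By (6.2), $\|u_h^*\|\le Ts+s+s\le3Ts$. By (6.4),

$$\sigma\|p_h^*\|^2\le\tau,\qquad s^2\le\frac{\tau+\hat b}{\hat b^2},\qquad\|\hat u-u_h^*\|^2\ge(\bar x,x_{k+1})^2\ge\frac1{\tau+\hat b}.$$

The guarantee now implies $t^2\le(\tau+\hat b)^2(1+9T^2/\hat b^2)$. Since $\tau+\hat b\le(2k+2)\hat b$ and $\hat b\le b+T$, we get

$$t\le(2k+2)(\hat b+3T)\le(2k+2)(b+4T).$$

Let $T\downarrow\cosh(2j\vartheta)$. □

**Corollary 6.1.** *Under the assumptions of Theorem 6.2, with $t>1$ and $N_A,N_K$ as in (1.5),*

$$N\ge\max\Big\{N_A,\ \ N_K-\frac12,\ \ N_A+N_K-\frac{\log(1+4N_K)}\vartheta-3\Big\}.$$

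*Proof.* The first two bounds follow from (6.5). They imply the third if $N_K<2$ or $N_A<\vartheta^{-1}\log(4N_K)$. Otherwise put

$$j=\lfloor N_A-\vartheta^{-1}\log(4N_K)\rfloor,\qquad k=\lfloor N_K\rfloor-2.$$

Since $e^{2N_A\vartheta}\le2t$, we have $\cosh(2j\vartheta)\le t/(8N_K^2)$. Hence

$$(2k+2)\big(b+4\cosh(2j\vartheta)\big)\le(t-1)\Big(1-\frac1{N_K}\Big)+\frac t{N_K}<t.$$

The right side of (6.6) increases with $j$ and $k$, so $N\le j+k$ is impossible. Thus $N\ge j+k+1$, which gives the third bound. □

**Remark 6.1.** Suppose $\kappa\ge L\sqrt\sigma/2$, which holds on all sufficiently fine meshes when $\alpha$, $L$ and $\sigma$ are fixed. Theorem 4.2 then gives

$$t_{N+1}=1+(2N+1)b\ge2Nb+\sqrt{1+b^2}.$$

Under (6.1), Algorithm 1 is therefore within one iteration of the best method in the class of Theorem 6.2.

**Remark 6.2.** Unlike Theorem 6.1, Theorem 6.2 ranges over all operators $K$ with $\|K\|\le\kappa$. It does not restrict methods that exploit the structure of the discrete gradient, such as multigrid or interior point methods. Neither theorem restricts the gains available from decay of the singular values of $A$.

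## 7 Conclusions

We constructed an explicit primal-dual scheme for the discretized L²-TV model whose last-iterate and ergodic bounds improve those of [21] at every iteration. For fixed $L/\beta$ and in sufficiently high dimension, its iteration count is optimal up to an additive logarithmic term among deterministic methods that treat both operators as black boxes. With exact proximal steps it attains the Chebyshev bound, so the TV term does not increase the worst-case number of products with the forward operator. Under a source condition and an approximation property, the total error estimate improves as well. All these statements concern worst-case bounds; we have not compared the schemes numerically.
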